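# A SHORT PROOF OF THE MINTY VARIATIONAL PRINCIPLE FOR SET-VALUED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Ginchev and Rocca proved that a scalarized Minty inequality implies weak minimality for a cone-convex set-valued function with compact convex values in a finite-dimensional space. They assumed a polyhedral ordering cone, an ideal point in the value at the solution, and radial lower semicontinuity of the extreme scalarizations. We give a proof of a few lines that does not need polyhedrality, which answers their question for this theorem. We also prove their principle for ideal solutions without its side condition on infinite derivatives. Their unscalarized statement for weak solutions is false as printed. We give a counterexample and a corrected version.

**2020 Mathematics Subject Classification:** 49J40, 49J53, 90C29
**Key words:** Minty variational principle, set-valued optimization, scalarization.

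**1. Introduction.** Let $K$ be a convex subset of a real linear space $X$. For $f:K\to\mathbb R$ write
$$f'_-(x,u)=\liminf_{h\to0^+}\frac{f(x+hu)-f(x)}{h},$$
and consider the variational inequality (VI)
$$f'_-(x,x^*-x)\le 0,\quad x\in K, \tag{1}$$
which goes back to Minty [11]. If $f$ is lower semicontinuous on the segments issuing from a solution $x^*$ of (1), then $x^*$ minimizes $f$ on $K$ [1]. Vector versions of this Minty variational principle appear in [9] and [3].

Ginchev and Rocca [10] treated set-valued functions. Their main result on weak solutions, [10, Theorem 3.3], concerns a polyhedral cone. Its proof locates a minimum and an interval of strict decrease for each of finitely many scalarizations, and then uses differentiability almost everywhere. Crespi and Schrage [6] also work with finitely many functionals (see [7, Proposition 3.19(d)]). The closest work on general cones is by Crespi, Rocca and Schrage [5, Theorem 3.1 and Corollary 3.3]. They allow locally convex spaces and need no ideal point, but they assume radial upper Hausdorff continuity. Their proof uses the structure of semistrictly quasiconvex functions, equicontinuity of the scalarizations, and a lemma on joint semicontinuity in the point and the functional. The related paper [4] was not available to us and is not included in this comparison.

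Theorem 3.2 below contains [10, Theorem 3.3] and removes polyhedrality. From [5] we borrow the idea of passing to a limit of functionals. The simplification is to take this limit *at a fixed point of a segment*, and only afterwards to move the point to $x^*$. Minimum points, intervals of strict decrease and uniform estimates are then unnecessary.

We also settle the other theorems of [10]. Theorem 3.1 contains [10, Theorems 3.1 and 3.2]. The statement [10, Theorem 3.4] cannot be proved, since Example 3.1 refutes it, and Theorem 3.3 is a replacement.

**2. Preliminaries.** The setting is that of [10]. The space $Y\ne\{0\}$ is normed and finite-dimensional, and $C\subset Y$ is a closed convex pointed cone with $\operatorname{int}C\neq\emptyset$. We write $C'$ for the positive polar cone, $\operatorname{extd}C'$ for the set of nonzero vectors on its extreme rays, and $S$ for the unit sphere of $Y^*$. Two standard facts will be used.

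- A closed convex pointed cone in finite dimensions is generated by its extreme rays [12, Corollary 18.5.2]. Thus every nonzero $\xi\in C'$ is a finite sum of elements of $\operatorname{extd}C'$.
- The set $\operatorname{int}C'$ is dense in $C'$, and its elements are strictly positive on $C\setminus\{0\}$.

Throughout, $F:K\rightsquigarrow Y$ has nonempty compact convex values. A point $x^*\in K$ is a *set $a$-minimizer* if $F(x)\subset F(x^*)+C$ for all $x\in K$. It is a *set $w$-minimizer* if each $x\in K$ admits $y^0\in F(x^*)$ with $F(x)\cap(y^0-\operatorname{int}C)=\emptyset$. An *ideal point* of a set $M\subset Y$ is a point $y\in M$ with $M\subset y+C$.

The scalarizations of $F$ are
$$\phi_\xi(x)=\min_{y\in F(x)}\langle\xi,y\rangle,\qquad \xi\in C'.$$
For fixed $x$, the map $\xi\mapsto\phi_\xi(x)$ is superadditive, and it is Lipschitz because $F(x)$ is bounded. We call $F$ *$C$-convex* if
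$$tF(x^1)+(1-t)F(x^2)\subset F(tx^1+(1-t)x^2)+C,\qquad x^1,x^2\in K,\ t\in[0,1].$$
Applying $\xi\in C'$ to this inclusion shows that $\phi_\xi$ is then convex.

Given $x^*,x\in K$, put $x_t=x^*+t(x-x^*)$ for $t\in[0,1]$. The notation $\phi_\xi\in RLSC(K,x^*)$ means that $g(t)=\phi_\xi(x_t)$ is lower semicontinuous on $[0,1]$ for every $x\in K$. Since $x_t+h(x^*-x_t)=x_{t-ht}$, we have
$$(\phi_\xi)'_-(x_t,x^*-x_t)=\liminf_{h\to0^+}\frac{g(t-ht)-g(t)}{h}. \tag{2}$$

The remaining notions are not needed for Theorem 3.2. Following [2], form $\tilde Y$ by adding to $Y$ one infinite element $v_\infty$ for each ray $\mathbb R_+v$, $v\ne0$. For a cone $W$ let $W_\infty=\{w_\infty: w\in W\setminus\{0\}\}$. Points of $Y$ keep their usual neighbourhood bases. A base at $v_\infty$ consists of the sets $(y+W)\cup W_\infty$, where $y\in Y$ and $W$ is an open cone containing $v$. Put $\tilde C=C\cup C_\infty$, so that $\operatorname{int}\tilde C=\operatorname{int}C\cup(\operatorname{int}C)_\infty$.

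For $y\in F(x)$, the Dini derivative $F'(x,y;u)$ consists of the points of $\tilde Y$ each of whose neighbourhoods meets $(F(x+hu)-y)/h$ for arbitrarily small $h>0$. The two set-valued VI of [10] are
$$F'(x,y;x^*-x)\cap(-\tilde C)\ne\emptyset,\qquad x\in K,\ y\in F(x), \tag{3}$$
$$F'(x,y;x^*-x)\not\subset\operatorname{int}\tilde C,\qquad x\in K,\ y\in F(x). \tag{4}$$

**3. Minty VI and set minimizers.** We treat the two kinds of minimizer in turn.

**3.1. Case 1: set $a$-minimizers.** The following lemma passes from $F'$ to the scalarizations.

**Lemma 3.1.** *Let $\xi\in C'$ and $y\in F(x)$ satisfy $\langle\xi,y\rangle=\phi_\xi(x)$. Suppose that $F'(x,y;u)$ contains some $v\in Y$ with $\langle\xi,v\rangle\le0$, or some $v_\infty$ with $\langle\xi,v\rangle<0$. Then $(\phi_\xi)'_-(x,u)\le0$.*

**Proof.** Let $\varepsilon>0$. In either case the given element has a neighbourhood whose finite points $q$ all satisfy $\langle\xi,q\rangle<\varepsilon$. (For $v_\infty$ use the open cone $W=\{q:\langle\xi,q\rangle<0\}$.) So for arbitrarily small $h>0$ there is such a $q$ with $y+hq\in F(x+hu)$, and then $\phi_\xi(x+hu)-\phi_\xi(x)\le h\langle\xi,q\rangle<h\varepsilon$. $\square$

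**Theorem 3.1.** *Let $x^*\in K$ and $\phi_\xi\in RLSC(K,x^*)$ for all $\xi\in\operatorname{int}C'$. Suppose that $x^*$ solves* (3), *or more generally that*
$$(\phi_\xi)'_-(x,x^*-x)\le0\quad\text{for all }x\in K,\ \xi\in\operatorname{int}C'. \tag{5}$$
*Then $x^*$ is a set $a$-minimizer.*

**Proof.** Each $\xi\in\operatorname{int}C'$ is negative on $-C\setminus\{0\}$. Hence (3) implies (5), by Lemma 3.1 with $y$ a minimizer of $\xi$ on $F(x)$.

Fix $x\in K$, $\xi\in\operatorname{int}C'$ and $\varepsilon>0$, and put $g(t)=\phi_\xi(x_t)$. The lower semicontinuous function $g(t)+\varepsilon t$ attains its minimum on $[0,1]$. At a minimum point $t>0$ the right-hand side of (2) would be at least $\varepsilon t$, contrary to (5). So the minimum is at $0$, and $g(0)\le g(1)+\varepsilon$.

Therefore $\phi_\xi(x^*)\le\phi_\xi(x)$ for $\xi\in\operatorname{int}C'$, and by continuity for all $\xi\in C'$. No point of $F(x)$ can then be strictly separated from the closed convex set $F(x^*)+C$, so $F(x)\subset F(x^*)+C$. $\square$

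The second paragraph is the usual argument behind Diewert's mean value theorem [8] and the scalar principle of [1]. Working in $\operatorname{int}C'$ is what removes the side condition on infinite elements imposed in [10, Theorem 3.2].

**3.2. Case 2: set $w$-minimizers.** Here is the main result. For polyhedral $C$, alternative (i) is [10, Theorem 3.3]. The requirement $\xi\ne0$ is implicit there, since $\xi=0$ satisfies the inequality for every $F$.

**Theorem 3.2.** *Let $F$ be $C$-convex, let $x^*\in K$, and assume one of the following:*

(i) *$F(x^*)$ has an ideal point, and $\phi_\xi\in RLSC(K,x^*)$ for all $\xi\in\operatorname{extd}C'$;*

(ii) *$\phi_\xi\in RLSC(K,x^*)$ for all $\xi\in C'$.*

*Suppose that*
$$\text{for every }x\in K\text{ there is }\xi\in C'\setminus\{0\}\text{ with }(\phi_\xi)'_-(x,x^*-x)\le0. \tag{6}$$
*Then $x^*$ is a set $w$-minimizer.*

**Proof.** Fix $x\in K$. For $n\ge2$, let $\xi_n\in C'\cap S$ be given by (6) at the point $x_{1/n}$. By (2), the convex function $t\mapsto\phi_{\xi_n}(x_t)$ has a nonnegative left derivative at $1/n$. Hence
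$$\phi_{\xi_n}(x_t)\le\phi_{\xi_n}(x),\qquad 1/n\le t\le1.$$
A subsequence of $(\xi_n)$ converges to some $\xi\in C'\cap S$. Passing to the limit with $t$ fixed gives
$$\phi_\xi(x_t)\le\phi_\xi(x),\qquad 0<t\le1.$$

Now let $t\to0^+$. Under (ii) we get $\phi_\xi(x^*)\le\phi_\xi(x)$ at once. Under (i), write $\xi=\eta_1+\dots+\eta_m$ with $\eta_i\in\operatorname{extd}C'$. The ideal point minimizes every $\eta_i$ on $F(x^*)$, so again
$$\phi_\xi(x^*)=\sum_i\phi_{\eta_i}(x^*)\le\liminf_{t\to0^+}\sum_i\phi_{\eta_i}(x_t)\le\liminf_{t\to0^+}\phi_\xi(x_t)\le\phi_\xi(x).$$

Let $y^0$ minimize $\xi$ on $F(x^*)$. Then $\xi\ge\langle\xi,y^0\rangle$ on $F(x)$, while $\xi<\langle\xi,y^0\rangle$ on $y^0-\operatorname{int}C$. These two sets are therefore disjoint. $\square$

We turn to VI (4). Together with its side condition, the variational hypothesis of [10, Theorem 3.4] says that
$$F'(x,y;x^*-x)\ \text{ meets }\ (Y\setminus\operatorname{int}C)\cup(\tilde Y\setminus\tilde C),\qquad x\in K,\ y\in F(x). \tag{7}$$
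That theorem asserts that (7) makes $x^*$ a set $w$-minimizer whenever $C$ is polyhedral, $F$ is $C$-convex, and $\phi_\xi\in RLSC(K,x^*)$ for $\xi\in\operatorname{extd}C'$. The assertion fails even if $F(x^*)$ has an ideal point.

**Example 3.1.** Take $K=[0,1]$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $x^*=0$. Let $F(x)=xA$, where $A$ is the segment joining $(-1,-2)$ and $(-2,-1)$. Then $F$ is $C$-convex, every $\phi_\xi$ is linear, and $F(0)=\{0\}$ has an ideal point. Since $F(1)\subset-\operatorname{int}C$, the point $0$ is not a set $w$-minimizer.

Nevertheless (7) holds. At $x=0$ the derivative is $\{0\}$. For $x>0$ and $y=xa$ with $a\in A$, choose $b\in A\setminus\{a\}$ and $\lambda>0$. For small $h>0$,
$$y_h=(1-h)x\big(a+\lambda h(b-a)\big)\in F(x-hx),\qquad \frac{y_h-y}{h}\longrightarrow x\big(\lambda(b-a)-a\big)\quad(h\to0^+).$$
The vector $b-a$ is a nonzero multiple of $(1,-1)$. So for large $\lambda$ this element of $F'(x,y;-x)$ lies in $Y\setminus C$.

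The step that fails in [10] is the converse part of Lemma 3.2 there: in this example $(\phi_\xi)'_-(x,-x)>0$ for all $x>0$ and all $\xi\in C'\setminus\{0\}$.

The example satisfies (7) merely because $y$ can move inside $F(x)$. To discount such motion, we replace $C$ by the closed convex cone $T(x,y)$ generated by $F(x)+C-y$.

**Theorem 3.3.** *Let $F$ be $C$-convex, let $x^*\in K$, and assume* (i) *or* (ii) *of Theorem* 3.2. *Suppose that each $x\in K$ admits $y\in F(x)$ such that $F'(x,y;x^*-x)$ contains either some $v\in Y\setminus\operatorname{int}T(x,y)$ or some $v_\infty$ with $v\notin T(x,y)$. Then $x^*$ is a set $w$-minimizer. In particular, this conclusion follows from* (7) *if $F$ is $C$-convex, every value of $F$ has an ideal point, and $\phi_\xi\in RLSC(K,x^*)$ for all $\xi\in\operatorname{extd}C'$.*

**Proof.** Separation gives $\xi\neq0$, nonnegative on $T(x,y)$, with $\langle\xi,v\rangle\le0$ in the first case and $\langle\xi,v\rangle<0$ in the second. Since $T(x,y)$ contains both $C$ and $F(x)-y$, we have $\xi\in C'$ and $\langle\xi,y\rangle=\phi_\xi(x)$. Lemma 3.1 yields (6), and Theorem 3.2 applies. For the last assertion take $y$ to be the ideal point of $F(x)$, so that $T(x,y)=C$. $\square$

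This answers the question at the end of [10]. Theorem 3.3 of that paper holds for every closed convex pointed cone with nonempty interior. Theorem 3.4 of that paper fails already for $\mathbb R^2_+$, but it holds for all such cones when every value of $F$ has an ideal point, and in particular for single-valued $F$.
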